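# Warmstarting Can Change the Convergence Rate of the Homogeneous and Self-Dual Interior Point Method for Conic Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the effect of a warmstart on the homogeneous and self-dual interior point method fades as the tolerance tends to zero. For the two strategies of Skajaa, Andersen and Ye, it need not. Consider a problem with $\nu$ linear and quadratic cones, warmstarted with weight $\lambda$ on an old primal-dual solution whose error in the new linear equations is $\delta$. For a predictor-corrector method with exact recentering, we prove that the limiting ratio of warmstarted to coldstarted iterations, and its reciprocal, are $O(1+\sqrt{\nu\min\{1,\lambda\delta/(1-\lambda)\}})$, up to a dimension-free factor that disappears when one scalar in the warm point is reset. No regularity of the new problem is assumed. The bound is attained in both directions, up to constants, by strictly feasible problems that lack strict complementarity. For a long-step method with a fixed centering parameter and a two-sided neighborhood, the ratio reaches the orders $\nu$ and $1/\nu$, which are the extremes possible. With the primal strategy, both extremes occur even when the warm point is built from an exact optimal solution of the problem being solved.

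**Keywords** Warmstart · Interior Point Method · Homogeneous model · Conic Programming · Convergence rate

## 1 Introduction

A *warmstart* uses the solution of a problem $\mathcal P$ to initialize an algorithm for a related problem $\hat{\mathcal P}$. Skajaa, Andersen and Ye [16] proposed two warm points, $\mathrm{W_P}$ and $\mathrm{W_{PD}}$, for the homogeneous and self-dual (HSD) model, and measured their effect by

$$\mathcal R=\frac{\text{number of iterations from the warm point}}{\text{number of iterations from the cold point}}.$$

A warmstart is usually thought of as a head start. In the bound $O(\sqrt\nu\log(\Psi/\epsilon))$ used in [16], the starting point enters only through the size $\Psi$ of its residuals and gap. This suggests that $\mathcal R\to1$ as the tolerance $\epsilon$ tends to zero. In the HSD model, however, the starting point also selects the central path. We therefore ask whether a warmstart can change the number of iterations spent on *every further digit*, and by how much.

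The analyses in [3, 4, 16, 19] control initial residuals, centrality or worst-case iteration bounds. Freund [9] showed how the starting point of the HSD model governs the size of approximate solutions. Very recently, Cummins, Santamaria and O'Donoghue [6] observed that a warm point determines where the path meets the solution ray, and proposed a different path that is independent of the start. On the local side, strict complementarity is known to govern superlinear convergence [11, 12], and conditions on the initial iterate that ensure such convergence for semidefinite feasibility problems are discussed in [15]. Central paths without strict complementarity are studied in [5, 10]. We know of no earlier quantitative comparison of the linear rates produced by two starting points on one problem.

This paper gives such a comparison and shows that it is sharp. For a predictor-corrector method with exact recentering, Proposition 1 bounds the change of rate by a square-root law in the perturbation. Propositions 2 and 3 attain this law in both directions. They also show that a long-step method can be moved from $O(1)$ to $\Theta(\nu)$ iterations per digit, or the other way, by warmstarting. All these statements concern the limit $\epsilon\to0$ in exact arithmetic.

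The problems we consider are

$$\min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},$$

where $A$ has full row rank and $\mathcal K$ is a product of $\nu$ half-lines and Lorentz cones, with identity element $e$. An *optimal pair* is a feasible $(x,y,s)$ with $x^Ts=0$. The data $(A,b,c)$ are those of $\hat{\mathcal P}$, and $N=\nu+1$.

Section 2 recalls the model, and Section 3 proves the upper bound. Section 4 describes the long-step method. Section 5 constructs the extremal problems, and Section 6 concludes.

## 2 Homogeneous Self-Dual Model

Write $z=(x,\tau,y,s,\kappa)$ and define

$$L=\{z: Ax=b\tau,\ A^Ty+s=c\tau,\ \kappa=b^Ty-c^Tx\},$$

$$\langle z,z'\rangle=x^Ts'+s^Tx'+\tau\kappa'+\kappa\tau',\qquad \mu(z)=\langle z,z\rangle/(2N).$$

The form $\langle\cdot,\cdot\rangle$ vanishes on $L\times L$. This is the self-duality of the model [18].

We use matrices in place of Jordan products. Represent a Lorentz block by $x_1I+\sum_{i\ge2}x_i\Gamma_i$, where the $\Gamma_i$ are symmetric, traceless, anticommuting involutions. Let $X$ and $S$ be the block-diagonal matrices representing $(x,\tau)$ and $(s,\kappa)$. Let $\operatorname{tr}$ denote the sum over the blocks of the trace divided by the order of the block. Then

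$$\operatorname{tr}I=N,\qquad \langle z,z'\rangle=\operatorname{tr}XS'+\operatorname{tr}SX'.$$

Cone membership becomes positive semidefiniteness. We call $z$ *interior* if $X,S\succ0$, and write $z\preceq z'$ if $X\preceq X'$ and $S\preceq S'$.

Representing matrices are closed under inverses, square roots and products $XYX$. Each of their blocks has at most two eigenvalues, of equal multiplicity. Hence they satisfy $\|X\|\le\sqrt2\|X\|_F$, where $\|\cdot\|$ is the spectral norm and $\|X\|_F^2=\operatorname{tr}X^TX$.

Fix an interior starting point $z^0$ and let $\mu^0=\mu(z^0)$. A point $z$ is *at level* $\rho>0$ if $z\in\rho z^0+L$ and $\mu(z)=\rho\mu^0$. Its residuals and gap are then $\rho$ times those of $z^0$. Expanding $\langle z-\rho z^0,z-\rho z^0\rangle=0$ gives the familiar normalization [9, 18]

$$\langle z,z^0\rangle=N\mu^0(1+\rho).\tag{1}$$

In particular, the interior points at levels $\rho\le1$ form a bounded set.

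The *central path* consists of the interior points $z(\rho)\in\rho z^0+L$ with $XS=\rho\mu^0I$. Each exists and is unique, because $\rho z^0+L$ defines a monotone complementarity problem with the interior feasible point $\rho z^0$ [8]. The path is smooth and semialgebraic.

Near zero, a semialgebraic function $f(\rho)$ either vanishes or is a convergent Puiseux series [2]. Thus a bounded $f$ converges as $\rho\to0$, and $\rho\dot f\to0$. If $f$ has exact order $\rho^r$, then $\rho\dot f/f\to r$. Semialgebraic arguments were applied to central paths in [10].

At an interior $z$ with $\mu=\mu(z)$, the Nesterov–Todd scaling [13] is the matrix $\Omega\succ0$ with $\Omega^{-1}X\Omega^{-1}=\Omega S\Omega=:V$. The search direction $d=d(\sigma)$ is defined by

$$d+(1-\sigma)z\in L,\qquad D_x+D_s=U:=\sigma\mu V^{-1}-V,\tag{2}$$

where $D_x=\Omega^{-1}d_X\Omega^{-1}$ and $D_s=\Omega d_S\Omega$. The second equation gives $\langle d,z\rangle=(\sigma-1)N\mu$, and the first then gives $\operatorname{tr}D_xD_s=0$. A step of length $\alpha$ therefore multiplies the level by $1-\alpha(1-\sigma)$.

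## 3 Warmstarting

On the central path, the pure Newton direction is $d(0)=-\rho\dot z$. Put

$$Q=X^{-1/2}(\rho\dot X)X^{-1/2},\qquad\text{so that}\qquad S^{-1/2}(\rho\dot S)S^{-1/2}=I-Q.$$

The longest step along $d(0)$ that stays in the cone is $\hat\alpha=1/\chi_\rho$, where $\chi_\rho=\frac12+\|Q-\frac12I\|$. Orthogonality gives $\operatorname{tr}Q^2=\operatorname{tr}Q$, that is, $\|Q-\frac12I\|_F^2=N/4$. Hence

$$\max\{\|Q\|,\|I-Q\|\}=\chi_\rho,\qquad 1\le\chi_\rho\le1+\sqrt\nu.\tag{3}$$

The limit $\chi(z^0)=\lim_{\rho\to0}\chi_\rho$ therefore exists.

The *predictor-corrector method* begins at $z(1)$. In each iteration it takes the step $\hat\alpha/2$ along $d(0)$ and recenters exactly at the new level. It reaches a level at most $\epsilon$ in $(\varphi(\chi(z^0))+o(1))\log(1/\epsilon)$ iterations, where

$$\varphi(\chi)=\frac{-1}{\log(1-1/(2\chi))}\in[\chi,2\chi].$$

With the cold point $\mathrm C=(e,1,0,e,1)$, the ratio $\mathcal R$ thus tends to

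$$\mathcal R_\infty=\varphi(\chi(z^0))/\varphi(\chi(\mathrm C)).$$

This limit is unaffected by a fixed cost for centering $z^0$, or by multiplying the stopping level by a constant. On $(0,\frac12]$ the function $-\log(1-h)$ is at least $h$ and has slope at most 2. Consequently, for $t\ge0$,

$$\chi'\le(1+t)\chi\quad\Longrightarrow\quad\varphi(\chi')\le(1+2t)\varphi(\chi).\tag{4}$$

### 3.1 Warm Starting Points

Let $(x^*,y^*,s^*)$ be an optimal pair of $\mathcal P$, and let $\lambda\in(0,1)$. Both points of [16] have $x^0=\lambda x^*+(1-\lambda)e$ and $\tau^0=1$. Their other components are

$$\begin{aligned}
\mathrm{W_P}:&\quad y^0=0,&& s^0=\mu^0(x^0)^{-1},&&\kappa^0=\mu^0,\\
\mathrm{W_{PD}}:&\quad y^0=\lambda y^*,&& s^0=\lambda s^*+(1-\lambda)e,&&\kappa^0=(x^0)^Ts^0/\nu.
\end{aligned}$$

In $\mathrm{W_P}$ the gap $\mu^0>0$ is chosen by the user. The formulas in [16] are displayed for linear programs, where $\nu$ is the number of variables.

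Put $z^*=(x^*,1,y^*,s^*,0)$. We measure the perturbation by

$$\delta=\min\{\max(\|g_X\|,\|g_S\|):\ z^*-g\in L,\ g_\kappa=0\},\qquad \bar\delta=\frac{\lambda\delta}{1-\lambda}.$$

So $\delta$ is the size of the smallest correction that makes $z^*$ satisfy the new *linear* equations. It is at most the distance from $(x^*,s^*)$, in the same norm, to any optimal pair of $\hat{\mathcal P}$.

The *normalized path* of an interior point $z^1$ is defined by $z\in\rho z^1+L$ and $XS=\rho I$. As in (1), it satisfies $\langle z,z^1\rangle=N+\frac\rho2\langle z^1,z^1\rangle$. It is therefore bounded, and converges to a point $\hat z$ with

$$\hat z\in L,\qquad \hat z\succeq0,\qquad\langle\hat z,z^1\rangle=N.\tag{5}$$

**Lemma 1** *If $z^0,z^1$ are interior and $z^0\in\rho_0z^1+L$ with $\rho_0>0$, then $\chi(z^0)=\chi(z^1)$. This number can be computed on the normalized path $\tilde z$ of $z^1$.*

*Proof* By uniqueness, the central path of $z^0$ is $(\mu^0/\rho_0)\,\tilde z(\rho\rho_0^2/\mu^0)$. Neither rescaling changes $Q$. The same argument applies with $z^0=z^1$. □

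The next lemma is in the spirit of known local results such as [11]. It identifies a case in which a warmstart is only a head start.

**Lemma 2** *Suppose some $\bar z\in L$ has $\bar z\succeq0$ and $\bar X+\bar S\succ0$, as is true for every linear program [18]. Then $\chi(z^0)=1$ for every interior $z^0$, and $\mathcal R_\infty=1$.*

*Proof* On the normalized path of $z^0$ we have $\langle\bar z,z\rangle=\rho\langle\bar z,z^0\rangle$. This says

$$\operatorname{tr}\bar XX^{-1}+\operatorname{tr}\bar SS^{-1}=\langle\bar z,z^0\rangle.\tag{6}$$

So $z$ dominates a fixed positive multiple of $\bar z$, and $\hat X+\hat S\succ0$. Also $\hat X\hat S=0$ by (5).

Let $P_1=X^{-1/2}\hat XX^{-1/2}$ and $P_2=S^{-1/2}\hat SS^{-1/2}$. Then $P_1P_2=0$. The Courant–Fischer theorem, applied on the ranges of $\hat X$ and $\hat S$, shows that the nonzero eigenvalues of $P_1$ and $P_2$ are at least $1-o(1)$. Hence $P_1+P_2\succeq(1-o(1))I$. Identity (6) also holds for $\hat z$, and gives $\operatorname{tr}(P_1+P_2)=N$. Thus $P_1+P_2\to I$.

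The vector $z-\rho\dot z-\hat z$ lies in $L$, so its scaled components $I-Q-P_1$ and $Q-P_2$ are orthogonal. Their sum tends to zero, and hence so does each. The limit of $Q$ therefore has its spectrum in $[0,1]$, and (3) gives $\chi(z^0)=1$. □

### 3.2 Comparison of Central Paths

Let $z$ and $z'$ be the normalized paths of two interior points $z^1$ and $z^2=z^1+g$. Define

$$G=X^{1/2},\qquad H=(G^{-1}X'G^{-1})^{1/2},\qquad \Delta_\rho=\|H-H^{-1}\|_F^2.$$

Then $\langle z,z'\rangle=\rho(2N+\Delta_\rho)$, so $\Delta_\rho$ is symmetric in the two paths. It is the divergence used by Permenter [14].

**Lemma 3** *We have $\Delta_\rho=\langle z-z',g\rangle+\frac\rho2\langle g,g\rangle$, and so*

$$\Delta:=\lim_{\rho\to0}\Delta_\rho=\langle\hat z-\hat z',g\rangle.$$

*If $-tz^1\preceq g\preceq tz^1$ with $t\le\frac12$, then $\Delta\le3Nt$.*

*Proof* Expand $\langle z'-z-\rho g,\,z'-z-\rho g\rangle=0$ and use $\langle z'-z,z'-z\rangle=-2\rho\Delta_\rho$. For the last claim, note that $g\preceq tz^1$ and $-g\preceq tz^1\preceq 2tz^2$, and apply (5) to both paths. □

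### 3.3 Comparison of Step Lengths

The eigenvalues of $X'X^{-1}$ can be as large as order $\Delta$. Nevertheless, the limiting step lengths differ only by a factor of order $1+\sqrt\Delta$.

**Lemma 4** $\ |\chi(z^2)-\chi(z^1)|\le\sqrt{10\Delta}\,\min\{\chi(z^1),\chi(z^2)\}.$

*Proof* By symmetry it suffices to prove the bound with $\chi=\chi(z^1)$ in place of the minimum.

Put $F=G^{-1}(\rho\dot G)$, so that $Q=F+F^T$. We first show that

$$\|F\|\le\|Q\|.\tag{7}$$

Work in one block, and write $G=a(I+t\Gamma)$ with $a>0$, $0\le t<1$ and $\Gamma$ a symmetric involution. Write $F=Q/2+K$ with $K$ skew. Symmetry of $GF$ means $GK+KG=(QG-GQ)/2$. The unique solution is $K=\frac t4(Q\Gamma-\Gamma Q)$, as this matrix anticommutes with $\Gamma$. Thus $\|K\|\le\|Q\|/2$, proving (7).

Next define the representing matrix

$$Q'=H^{-1}G^{-1}(\rho\dot X')G^{-1}H^{-1}.$$

It is similar to $X'^{-1/2}(\rho\dot X')X'^{-1/2}$ through the orthogonal block-diagonal matrix $X'^{-1/2}GH$. In particular $\operatorname{tr}Q'^2=\operatorname{tr}Q'$.

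By (3), (7) and Lemma 3, the matrices $Q,Q',F,H,H^{-1}$ are bounded. They are semialgebraic, so they converge and $\rho\frac{d}{d\rho}H^2\to0$. From now on these symbols denote the limits. Differentiating $X'=GH^2G$ and passing to the limit gives

$$Q'=H^{-1}FH+HF^TH^{-1}.\tag{8}$$

It follows that $\operatorname{tr}Q'=\operatorname{tr}Q$ and $\operatorname{tr}H^2Q'=\operatorname{tr}H^2Q$.

Since $\dot z-z^1$ and $\dot z'-z^2$ lie in $L$,

$$\rho\langle\dot z,\dot z'\rangle=\langle\rho\dot z,z^2\rangle+\langle z^1,\rho\dot z'\rangle-\rho\langle z^1,z^2\rangle\longrightarrow0.$$

Using $S=\rho X^{-1}$ and $S'=\rho X'^{-1}$ to evaluate the left side, we obtain

$$\operatorname{tr}\big(HQ'H(I-Q)\big)+\operatorname{tr}\big(H^{-1}(I-Q')H^{-1}Q\big)=0.$$

Equivalently,

$$\operatorname{tr}(HQ'HQ)+\operatorname{tr}(H^{-1}Q'H^{-1}Q)=\operatorname{tr}\big((H^2+H^{-2})Q\big).\tag{9}$$

On the other hand, substituting (8) gives

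$$\begin{aligned}
&\operatorname{tr}(HQ'HQ)+\operatorname{tr}(H^{-1}Q'H^{-1}Q)-2\operatorname{tr}(Q'Q)\\
&\quad=2\operatorname{tr}(FH^2Q)+2\operatorname{tr}(H^{-2}FQ)-4\operatorname{tr}(H^{-1}FHQ)\\
&\quad=2\operatorname{tr}\big((FH-H^{-1}F)(QH-H^{-1}Q)^T\big).
\end{aligned}$$

Combine this with (9) and with $\|Q'-Q\|_F^2=2\operatorname{tr}Q-2\operatorname{tr}Q'Q$. The result is

$$\|Q'-Q\|_F^2=2\operatorname{tr}\big((FH-H^{-1}F)(QH-H^{-1}Q)^T\big)-\operatorname{tr}\big((H-H^{-1})^2Q\big).\tag{10}$$

For $h>0$ we have $(h-1)^2+(1-h^{-1})^2\le(h-h^{-1})^2$. So for $Y=F$ and $Y=Q$,

$$\|YH-H^{-1}Y\|_F\le\|Y\|\big(\|H-I\|_F+\|I-H^{-1}\|_F\big)\le\chi\sqrt{2\Delta}.$$

The right side of (10) is therefore at most $4\chi^2\Delta+\chi\Delta\le5\chi^2\Delta$. Finally,

$$|\chi(z^2)-\chi|\le\|Q'-Q\|\le\sqrt2\|Q'-Q\|_F\le\chi\sqrt{10\Delta}.\qquad\square$$

### 3.4 Summary

As in [16], let $\xi=e^T(x^*+s^*)/\nu$. Let $\hat\xi$ be the infimum of $e^T(x+s)/\nu$ over the optimal pairs of $\hat{\mathcal P}$, with $\hat\xi=\infty$ if there are none. In the trivial case $\hat\xi=0$, the second factor below is read as $\infty$.

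**Proposition 1** *For every $\hat{\mathcal P}$, the predictor-corrector method started from $\mathrm{W_{PD}}$ satisfies*

$$\max\{\mathcal R_\infty,\mathcal R_\infty^{-1}\}\le\Big(1+16\sqrt{\nu\min\{1,\bar\delta\}}\Big)\Big(1+\frac{13\lambda|\xi-1|}{\hat\xi}\Big).$$

*If $\kappa^0$ is reset to $1-\lambda$, the second factor can be omitted.*

*Proof* Let $\mathrm C_\xi=(e,1,0,e,\lambda\xi+1-\lambda)$. Since $(x^*)^Ts^*=0$, we have $\mathrm{W_{PD}}=\lambda z^*+(1-\lambda)\mathrm C_\xi$. By the definition of $\delta$,

$$\mathrm{W_{PD}}\in(1-\lambda)(\mathrm C_\xi+g)+L\quad\text{for some }g\text{ with }-\bar\delta\,\mathrm C_\xi\preceq g\preceq\bar\delta\,\mathrm C_\xi.$$

If $\bar\delta\le\frac12$, Lemmas 1, 3 and 4 show that $\chi(\mathrm{W_{PD}})$ and $\chi(\mathrm C_\xi)$ differ by a factor at most $1+\sqrt{30N\bar\delta}\le1+8\sqrt{\nu\bar\delta}$. If $\bar\delta>\frac12$, the factor is at most $1+\sqrt\nu$ by (3). With (4), this gives the first factor. When $\kappa^0=1-\lambda$, the same argument applies with $\mathrm C$ in place of $\mathrm C_\xi$, and we are done.

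It remains to compare $\mathrm C$ with $\mathrm C_\xi$. For this pair, Lemma 3 gives $\Delta=\lambda(\xi-1)(\hat\tau-\hat\tau')$. The $\tau$-block of $H$ gives $(\tau-\tau')^2\le\Delta_\rho\tau\tau'$. Hence

$$\sqrt\Delta\le\lambda|\xi-1|\sqrt{\hat\tau\hat\tau'}.$$

If $\hat\tau>0$, then $(\hat x,\hat y,\hat s)/\hat\tau$ is an optimal pair, and (5) gives $\hat\tau\nu\hat\xi\le N\le2\nu$. The same holds for $\hat\tau'$. Thus $\sqrt\Delta\le2\lambda|\xi-1|/\hat\xi$. Lemma 4 and (4) give the second factor, since $4\sqrt{10}<13$. □

## 4 Long-Step Primal-Dual Algorithm

To show that a change of rate does not depend on exact recentering, we also study a method with no corrector steps. Fix $\gamma,\sigma\in(0,1)$. Let $\mathcal N(\gamma)$ be the set of interior points, at any level for $z^0$, for which the eigenvalues of $XS$ lie in $[\gamma\mu,\mu/\gamma]$. Equivalently,

$$\gamma\mu S^{-1}\preceq X\preceq(\mu/\gamma)S^{-1}.\tag{11}$$

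The *long-step method* begins at $z(1)$, which equals $z^0$ for $\mathrm C$ and $\mathrm{W_P}$. It moves along $d(\sigma)$ with the largest $\alpha\le1$ for which the whole segment stays in $\mathcal N(\gamma)$. In this neighborhood, (2) gives

$$\|U\|^2\le\mu/\gamma,\qquad\|D_x\|_F^2+\|D_s\|_F^2\le N\mu/\gamma.\tag{12}$$

We need the usual step-length estimate; compare [17].

**Lemma 5** *If $\|D_x\|^2,\|D_s\|^2\le K\mu$, then $\alpha\ge\min\{1,\sigma(1-\gamma)/K\}$.*

*Proof* Consider a step $\alpha$ no longer than the stated value, and put $\mu'=(1-\alpha+\alpha\sigma)\mu$. The symmetric part of $(V+\alpha D_x)(V+\alpha D_s)$ differs from $(1-\alpha)V^2+\alpha\sigma\mu I$ by at most $\alpha^2K\mu\le\alpha\sigma(1-\gamma)\mu$ in norm. Since $2-\gamma\le1/\gamma$, it lies between $\gamma\mu'I$ and $(\mu'/\gamma)I$. Both factors are thus nonsingular, and by continuity positive definite. The eigenvalues of their product are real and lie between the extreme eigenvalues of its symmetric part. □

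By (12) we may always take $K=2N/\gamma$. Also, no step multiplies the level by less than $\sigma$. So for fixed $\gamma$ and $\sigma$, the method needs between $\Omega(1)$ and $O(\nu)$ iterations per digit, on every problem and from every start.

## 5 Extremal Problems

### 5.1 General Construction

Let $1\le M\le k$ be integers, let $J=M+k$ and let $B\ge2$. We use $k$ nonnegative variables $u_i$ and $J$ three-dimensional Lorentz cones, so $\nu=2k+M$. Consider

$$\begin{aligned}
\min\quad&\tfrac12\Big(\sum_jr_j+\omega w_1\Big)\\
\text{s.t.}\quad&\sum_jw_j=Bk,\qquad\sum_jp_j=\sum_iu_i,\\
&u\ge0,\qquad X_j=\begin{pmatrix}w_j&p_j\\p_j&r_j\end{pmatrix}\succeq0\quad(j=1,\dots,J).
\end{aligned}\tag{13}$$

After rescaling the first multiplier, the dual minimizes $y_1$ subject to

$$S_j=\begin{pmatrix}y_1+\omega[j=1]&-y_2\\-y_2&1\end{pmatrix}\succeq0,\qquad t_i=y_2\ge0.$$

Both problems are strictly feasible. The dual optimum is $y_2=0$, $y_1=\max\{0,-\omega\}$. Primal optima have $p=r=u=0$. Their vector $w$ is $(Bk,0,\dots,0)$ if $\omega<0$. It is any nonnegative vector of sum $Bk$ if $\omega=0$, and any such vector with $w_1=0$ if $\omega>0$.

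Repeating an inequality to bend a central path is an idea of Deza, Nematollahi and Terlaky [7]. Here the $k$ copies of $y_2\ge0$ force the Lorentz blocks to rotate. The blocks share the rotation in proportion to $w_j$, and the starting point decides which optimal $w$ is approached.

Given positive numbers $\beta_j$, let $\mathcal Q_\beta(\omega)$ be (13) written in the variables $E_jX_jE_j$, where $E_j=\operatorname{diag}(\sqrt{\beta_j},1)$. We always take $\hat{\mathcal P}=\mathcal Q_\beta(0)$. Paths, neighborhoods and Nesterov–Todd directions are invariant under this cone automorphism. We may therefore compute in the variables of (13), where the cold point has

$$X_j^0=\operatorname{diag}(1/\beta_j,1),\qquad S_j^0=\operatorname{diag}(\beta_j,1).$$

The cold point, and both warm points obtained from any $\mathcal Q_\beta(\omega)$, have the form

$$X_j^0=\operatorname{diag}(w_j^0,r^0),\quad S_j^0=\operatorname{diag}(a_j,v^0),\quad u_i^0=r^0,\quad t_i^0=t^0,\quad\tau^0=1,\tag{14}$$

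with $r^0\le1$. For such a start, every point at level $\rho$ satisfies

$$S_j=\begin{pmatrix}v\theta^2+\eta_j&-v\theta\\-v\theta&v\end{pmatrix},\quad \eta_j-\eta_1=\rho(a_j-a_1),\quad v=\tau+\rho(v^0-1),\quad t_i=v\theta+\rho t^0,\tag{15}$$

for suitable $\theta$ and $\eta_j$ whenever it is interior, and then $\eta_j>0$. It also satisfies

$$\bar w:=\sum_jw_j=Bk\tau+O(\rho),\qquad\bar p:=\sum_jp_j=\sum_iu_i+O(\rho).$$

Here and below, $O$, $o$ and $\asymp$ in $\rho$ or $\epsilon$ refer to a fixed problem and start, and are uniform over $\mathcal N(\gamma)$. Define

$$\bar a=a_1+\frac{Jr^0+2\kappa^0}{Bk}.$$

**Lemma 6** *For a start (14) and points of $\mathcal N(\gamma)$ at sufficiently small levels, we have $\tau,v,\bar w\asymp1$, $\ 0<\theta\asymp\sqrt\rho$, and*

$$\frac{\gamma^3k\mu}{4\bar w}\le v\theta^2\le\rho\bar a.\tag{16}$$

*Proof* Let $\bar z\in L$ be the optimal pair with $w=(Bk,0,\dots,0)$, completed by $\tau=1$ and $\kappa=0$. The identity $\langle\bar z,z\rangle=\rho\langle\bar z,z^0\rangle$ reads

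$$\frac{Bk}2(v\theta^2+\eta_1)+\frac12\sum_jr_j+\kappa=\frac{Bk}2\rho\bar a.$$

This proves the upper bound in (16), and shows that $r_j,\kappa=O(\rho)$. Since $\tau\kappa\ge\gamma\mu$ and $z$ is bounded, we get $\tau,v,\bar w\asymp1$ and $\theta,p_j=O(\sqrt\rho)$.

For $n=(-\theta,1)^T$ we have $n^TS_j^{-1}n=1/v$. By the Cauchy–Schwarz inequality and (11),

$$(p_j-\theta w_j)^2\le w_j\,n^TX_jn\le\frac{w_j\mu}{\gamma v}.$$

Since $J\le2k$, summing gives $|\bar p-\theta\bar w|\le\sqrt{2k\bar w\mu/(\gamma v)}$. With $Z=\sqrt{v\theta^2\bar w/(k\mu)}$, it follows that

$$\gamma k\mu\le\sum_iu_it_i=\bar p\,v\theta+o(\rho)\le k\mu\big(Z^2+Z\sqrt{2/\gamma}+o(1)\big).$$

If $Z\le\gamma^{3/2}/2$, then $Z^2+Z\sqrt{2/\gamma}<0.96\gamma$, which is impossible for small $\rho$. This proves the lower bound in (16), and hence $|\theta|\asymp\sqrt\rho$. Finally, $t_i>0$ in (15) forces $\theta>0$. □

### 5.2 Fast Starting Points

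Call a start (14) *balanced* if $a_1=\dots=a_M$ and $a_{M+1}=\dots=a_J$.

**Lemma 7** *A balanced start has $\chi(z^0)\le3\sqrt{N/M}$. From it, the long-step method needs at most*

$$\frac{9N}{\gamma^3(1-\gamma)\sigma(1-\sigma)M}\log\frac1\epsilon+O(1)$$

*iterations to reach a level at most $\epsilon$.*

*Proof* Permute the first $M$ Lorentz blocks among themselves, the last $k$ among themselves, or the pairs $(u_i,t_i)$. Such a permutation preserves $L$. It changes $z^0$ only in the entries $w_j^0$, whose sum is preserved, so the change lies in $L$. By uniqueness, the central path is invariant under these permutations. So are all iterates and directions of the long-step method.

Every block of $D_x$ and $D_s$, except the $(\tau,\kappa)$-block, therefore occurs at least $M$ times. By (12), its squared spectral norm is at most $2N\mu/(\gamma M)$.

Since $v$ is a diagonal entry of $S_1$, its component $d_v$ in the direction satisfies

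$$|d_v|/v\le\|D_{s,1}\|/\sqrt{\gamma\mu}\le\gamma^{-1}\sqrt{2N/M}.$$

By (15), $d_\tau=d_v+O(\rho)$ and $\tau=v+O(\rho)$. Lemma 6 then gives $|d_\tau|/\tau\le2\gamma^{-1}\sqrt{N/M}$ for small $\rho$. The scaled $\tau$-component is $\sqrt{\tau\kappa}\,d_\tau/\tau$, and the scaled $\kappa$-component exceeds it in absolute value by at most $\|U\|$. Hence

$$\|D_x\|^2,\ \|D_s\|^2\le\frac{9N\mu}{\gamma^3M}.$$

Lemma 5 now gives the iteration bound. On the central path the same estimate holds with $\sigma=0$ and $\gamma=1$. There $D_x=-\sqrt\mu\,Q$ and $D_s=-\sqrt\mu\,(I-Q)$, so (3) gives the bound on $\chi$. □

### 5.3 Slow Starting Points

Put $c_0=\gamma^4/8$ and $\zeta=(c_0k)^{-1/2}$. Assume that $k$ is so large that $\zeta\le\frac12$. Call a start (14) *concentrated* if $a_j>a_1$ for all $j\ge2$ and

$$\bar a\sum_{j\ge2}\frac1{a_j-a_1}\le c_0k.\tag{17}$$

**Lemma 8** *For a concentrated start, all points of $\mathcal N(\gamma)$ at sufficiently small levels satisfy $\eta_1\le\zeta^2v\theta^2$.*

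*Proof* The upper left entry of $S_j^{-1}$ is $1/\eta_j$, so (11) gives $w_j\eta_j\le\mu/\gamma$. Using (15), (17) and (16) in turn,

$$\sum_{j\ge2}w_j\le\frac{\mu^0}\gamma\sum_{j\ge2}\frac1{a_j-a_1}\le\frac{\gamma^3k\mu^0}{8\bar a}\le\frac{\bar w}2.$$

Thus $w_1\ge\bar w/2$, and $\eta_1\le2\mu/(\gamma\bar w)\le8v\theta^2/(\gamma^4k)$ by (16). □

The first dual block is thus confined to a thin strip along a parabola. Part (ii) below counts line segments in a neighborhood, following the approach of [1]. It applies to any choice of search directions.

**Lemma 9** *For a concentrated start, the following hold.*

*(i) $\chi(z^0)\ge\frac12\sqrt{c_0k}$.*

*(ii) Every polygonal line in $\mathcal N(\gamma)$ from a fixed level to a level at most $\epsilon$ has at least $\frac1{12}\sqrt{c_0k}\,\log(1/\epsilon)-O(1)$ segments.*

*(iii) The long-step method needs at least $\big(\frac{\gamma^2\sigma(1-\sigma)}{1152}c_0k-o(1)\big)\log(1/\epsilon)$ iterations.*

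*Proof* Let $[z,z']$ be a segment in $\mathcal N(\gamma)$ at small levels, and put

$$\Lambda=\|S_1^{-1/2}(S_1'-S_1)S_1^{-1/2}\|.$$

We first show that

$$|\log(\theta'/\theta)|\le6\zeta\min\{1,\Lambda\}.\tag{18}$$

At the point $(v'z+vz')/(v+v')$, the matrix $S_1/v$ is the average of its values at the endpoints. By (15), that point has parameter $(\theta+\theta')/2$, and its ratio $\eta_1/v$ is at least $(\theta-\theta')^2/4$. Lemma 8 gives $|\theta-\theta'|\le\zeta(\theta+\theta')$, and hence $|\log(\theta'/\theta)|\le3\zeta$. This proves (18) when $\Lambda\ge\frac12$.

The vectors $f_1=(1,\theta)^T/\sqrt{\eta_1}$ and $f_2=(0,1)^T/\sqrt v$ are orthonormal with respect to $S_1$. Moreover,

$$f_2^T(S_1'-S_1)f_2=\frac{v'}v-1,\qquad f_1^T(S_1'-S_1)f_2=\frac{v'(\theta-\theta')}{\sqrt{\eta_1v}}.\tag{19}$$

If $\Lambda<\frac12$, these give $v'\ge v/2$ and $|\theta-\theta'|\le2\Lambda\zeta\theta\le\theta/2$. So $|\log(\theta'/\theta)|\le4\Lambda\zeta$, completing the proof of (18).

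(i) Differentiate the second identity in (19) along the central path. With Lemma 8 and (3), this gives $|\rho\dot\theta/\theta|\le\zeta\|I-Q\|\le\zeta\chi_\rho$. Since $\theta\asymp\sqrt\rho$ is semialgebraic, the left side tends to $\frac12$.

(ii) Consider the part of the line after its last visit to a fixed, sufficiently small level. By Lemma 6, $\log\theta$ falls along it by at least $\frac12\log(1/\epsilon)-O(1)$. By (18), its segments satisfy

$$\sum_l\min\{1,\Lambda_l\}\ge\frac1{12\zeta}\log\frac1\epsilon-O(1).\tag{20}$$

(iii) Let $h=\operatorname{tr}(X_1S_1)/\mu\in[\gamma,1/\gamma]$, and use primes for values after one step. In the first block,

$$2\operatorname{tr}(D_{x,1}D_{s,1})\le\frac\mu\gamma-\|D_{s,1}\|_F^2,\qquad\Lambda^2\le\frac{2\alpha^2\|D_{s,1}\|_F^2}{\gamma\mu}.$$

The first inequality follows from (2) and (12), and the second from $V\succeq\sqrt{\gamma\mu}\,I$. Therefore

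$$h'\mu'=(1-\alpha)h\mu+\alpha\sigma\mu+\alpha^2\operatorname{tr}(D_{x,1}D_{s,1})\le\Big((1-\alpha)h+\frac{2\alpha}\gamma-\frac\gamma4\Lambda^2\Big)\mu.$$

Since $\max\{\sigma,1-\alpha\}\,\mu\le\mu'\le\mu$, we obtain

$$h'\le h+\frac{2\alpha}{\gamma\sigma}-\frac\gamma4\Lambda^2.$$

At termination the level is at least $\sigma\epsilon$, so $(1-\sigma)\sum_l\alpha_l\le\log(1/(\sigma\epsilon))$. Summing over the iterations gives

$$\sum_l\Lambda_l^2\le\frac8{\gamma^2\sigma(1-\sigma)}\log\frac1\epsilon+O(1).$$

The number of iterations is at least $(\sum_l\Lambda_l)^2/\sum_l\Lambda_l^2$, and (20) completes the proof. □

### 5.4 Summary

Fix $\gamma,\sigma\in(0,1)$. Since $2k<\nu\le3k$, Lemmas 7 and 9 provide constants $c_1,c_2>0$, depending only on $\gamma$ and $\sigma$, for which the following table holds. Its entries bound the count divided by $\log(1/\epsilon)$, up to $o(1)$.

| Count | *Fast* start | *Slow* start |
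|---|---|---|
| Predictor-corrector iterations | $\le c_2\sqrt{\nu/M}$ | $\ge c_1\sqrt\nu$ |
| Long-step iterations | $\le c_2\,\nu/M$ | $\ge c_1\nu$ |
| Fewest segments of a polygonal line in $\mathcal N(\gamma)$ | $\le c_2\,\nu/M$ | $\ge c_1\sqrt\nu$ |

Balanced starts are fast, and concentrated starts are slow. It remains to show that warmstarting can turn either kind into the other.

**Proposition 2** *There is a constant $c_3$, depending only on $\gamma$, with the following property. Let $\lambda\in(0,1)$, let $k$ be sufficiently large and let $1\le M\le k$. Then there are problems $\mathcal P$ and $\hat{\mathcal P}$ with $\nu=2k+M$ cones such that*

1. *both have two equality constraints and are primal and dual strictly feasible, and they differ only in two entries of $c$;*
2. *$\nu\bar\delta\le c_3M$ and $\lambda|\xi-1|/\hat\xi\le c_3$;*
3. *$\mathrm C$ is fast and $\mathrm{W_{PD}}$ is slow.*

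*There is a second pair satisfying 1 and 2 for which $\mathrm C$ is slow and $\mathrm{W_{PD}}$ is fast. Both statements remain true if $\kappa^0$ is reset to $1-\lambda$.*

*Proof* Put $B=12/c_0$, $m=M/k$ and $\omega_0=(1-\lambda)m/\lambda$. The cold point has $a_j=\beta_j$. The warm point has $a_j=\lambda s_j^*+(1-\lambda)\beta_j$, where $s_j^*$ is the upper left entry of $S_j^*$. We make the following choices, listing values for $j=1$, for $2\le j\le M$ and for $j>M$.

| Pair | $\mathcal P$ | $\beta_j$ | $a_j/(1-\lambda)$ for $\mathrm{W_{PD}}$ |
|---|---|---|---|
| First | $\mathcal Q_\beta(-\omega_0)$ | $\frac1B,\ \frac1B,\ 1$ | $\frac1B,\ \frac1B+m,\ 1+m$ |
| Second | $\mathcal Q_\beta(\omega_0)$ | $\frac1B,\ \frac1B+m,\ 1$ | $\frac1B+m,\ \frac1B+m,\ 1$ |

Only the cost of $w_1$ changes. As $w_1$ is a multiple of the sum of two Lorentz coordinates, property 1 holds.

In both pairs, $x^*$ is optimal for $\hat{\mathcal P}$. In the variables of $\mathcal Q_\beta$, the old and new optimal dual slacks differ only in the entries $s_j^*/\beta_j\le B\omega_0$. Hence $\delta\le B\omega_0$ and $\nu\bar\delta\le3BM$. In the same variables,

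$$e^Tx^*=\tfrac12\sum_j\beta_jw_j^*\le Bk,\qquad e^Ts^*\le k(1+B\omega_0).$$

So $\lambda\xi\le2B$. Also $\hat\xi\ge J/(2\nu)\ge\frac14$. This proves property 2, and shows that $\kappa^0\le(1-\lambda)(2B+1)$ for either choice of $\kappa^0$.

The cold point of the first pair and the warm point of the second are balanced. For large $k$, the warm point of the first pair has $r^0=1-\lambda$ and

$$\bar a\le\frac{4(1-\lambda)}B,\qquad\sum_{j\ge2}\frac1{a_j-a_1}\le\frac{(M-1)/m+2k}{1-\lambda}\le\frac{3k}{1-\lambda}.$$

The cold point of the second pair satisfies the same two bounds with $1-\lambda$ replaced by 1. In both cases the product is at most $12k/B=c_0k$, which is (17). □

For these pairs, $\mathcal R_\infty$ or its reciprocal is at least $(c_1/c_2)\sqrt M$, while Proposition 1 bounds it by a constant times $\sqrt M$. The order of the first factor in Proposition 1 is therefore best possible, for perturbations $\bar\delta$ ranging from order $1/\nu$ to order 1. For $M=k$, the long-step method attains both of the extremes noted at the end of Section 4.

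For the primal strategy, no perturbation is needed.

**Proposition 3** *Let $\lambda\in(0,1)$ and $\mu^0>0$, let $k$ be sufficiently large and let $M=k$. There is a primal and dual strictly feasible problem $\mathcal P=\hat{\mathcal P}$ with $\nu=3k$ cones, and an optimal solution $x^*$ of it, for which $\mathrm C$ is fast and $\mathrm{W_P}$ is slow. There is another such problem and solution for which $\mathrm C$ is slow and $\mathrm{W_P}$ is fast.*

*Proof* Put $B=20/(c_0\lambda\min\{1,\mu^0\})$. The point $\mathrm{W_P}$ has

$$a_j=\frac{\mu^0}{\lambda w_j^*+(1-\lambda)/\beta_j}.$$

First take all $\beta_j=1$ and $w^*=(Bk,0,\dots,0)$. Then $\mathrm C$ is balanced. For $\mathrm{W_P}$ and large $k$ we have $\bar a\le3/B$ and $\sum_{j\ge2}(a_j-a_1)^{-1}\le4k/\mu^0$. So (17) holds.

Next take $w_1^*=0$, and $w_j^*=Bk/(2k-1)$ and $\beta_j=1$ for $j\ge2$. Define $\beta_1$ by

$$\frac1{\beta_1}=1+\frac{\lambda Bk}{(1-\lambda)(2k-1)}.$$

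All the $a_j$ of $\mathrm{W_P}$ are equal, so it is balanced. The cold point has $a_1=\beta_1\le2/(\lambda B)\le\frac12$. Hence $\bar a\le5/(\lambda B)$ and $\sum_{j\ge2}(a_j-a_1)^{-1}\le4k$, and (17) holds again. □

## 6 Conclusion and Future Work

On conic quadratic problems without strict complementarity, the warm points of [16] can change the cost of every further digit. For the predictor-corrector method, the change caused by $\mathrm{W_{PD}}$ obeys a sharp square-root law in $\nu\lambda\delta/(1-\lambda)$. For the long-step method, either strategy can improve or worsen the iteration count by a factor of order $\nu$.

This bears on the choice of $\lambda$, which is heuristic in [16]. If $\kappa^0=1-\lambda$ and $1-\lambda\ge\nu\delta$, the predictor-corrector rate stays within an absolute constant factor of the coldstarted rate. Proposition 2 shows that, as $\lambda\to1$, the order $\nu\delta$ cannot be lowered in such a guarantee.

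Our results are asymptotic, and the constants in the examples are large. It would be useful to know how much of the effect is visible at practical tolerances. The lower bounds use a two-sided neighborhood, and we have not analyzed Mehrotra's correction in a one-sided one. Finally, estimate (7) uses the fact that each block has at most two eigenvalues. Finding its sharp counterpart for semidefinite blocks is the main step toward extending Proposition 1 to semidefinite programming.
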